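# On the Exact Lipschitz Constant of the Solution Map in Linear Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Phung proved that the solution map of a linear complementarity problem is Lipschitz on its domain whenever it is lower semicontinuous there. We show that the map then splits into finitely many branches obeying a mean value theorem, although the domain need not be convex. Its least Lipschitz constant, in arbitrary norms, is the largest norm $\lambda$ of the inverses of the principal submatrices. The equivalence and the formula extend to problems over boxes, provided the domain has interior points, which is automatic if no variable is free. If, in addition, there are never more than two solutions, Lipschitz continuity survives every nonlinear perturbation with Lipschitz constant below $1/\lambda$. For problems without free variables, neither of these last two restrictions can be relaxed.

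## 1. Introduction

Let $I=\{1,\dots,n\}$ be partitioned into $I_0,I_1,I_2$, and let $C=\prod_{i\in I}C_i$, where $C_i=\mathbb R$ for $i\in I_0$, $C_i=[0,\infty)$ for $i\in I_1$, and $C_i=[0,b_i]$ with $b_i>0$ for $i\in I_2$. Up to translations and sign changes, every closed box with interior points has this form. Given $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, we look for $x$ such that

$$x\in C,\qquad (Mx+q)^T(y-x)\ge0\quad\forall y\in C. \tag{1.1}$$

For $I_1=I$ this is the standard linear complementarity problem (LCP). We write $S_M(q)$ for the solution set and put $D=\operatorname{Dom}S_M$. Our standing assumption is

$$\operatorname{int}D\ne\emptyset. \tag{1.2}$$

It holds for every $M$ if $I_0=\emptyset$, since then $0\in S_M(q)$ for all $q\ge0$.

Call $\alpha$ *admissible* if $I_0\subseteq\alpha\subseteq I$. Call $M$ *nondegenerate on $C$* if the principal submatrix $M_\alpha$ is nonsingular for all admissible $\alpha$, with $\det M_\emptyset=1$. In that case let $T_\alpha$ be the $n\times n$ matrix obtained by bordering $M_\alpha^{-1}$ with zeros. We fix one norm for the vectors $x$ and one for the vectors $q$, use the induced operator norms, and set

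$$\lambda:=\max\{\|T_\alpha\| : \alpha\text{ admissible}\}. \tag{1.3}$$

For the standard LCP, Phung [12] showed that lower semicontinuity and Lipschitz continuity of $S_M$ on $D$ are equivalent. His proof joins two parameters by a broken line in $D$. The resulting constant is a local constant multiplied by a non-explicit factor measuring the detour, and this factor can be arbitrarily large (Example 3.1).

Related work relies on convexity of the domain or is local. Gowda and Sznajder [8] proved the equivalence for polyhedral multifunctions with convex domain. For $D=\mathbb R^n$, Lipschitz continuity forces uniqueness of solutions [8, 10]; see also [7]. Chen and Xiang [3, 4] gave explicit error and perturbation bounds for P-matrices. Yao and Yang [16] evaluated the relative Lipschitz-like modulus for $Q_0$-matrices, whose domains are convex. Local moduli are shown to determine a global one in [2], for maps that can be followed along segments, and a semilocal one at a fixed parameter in [1].

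In Sec. 3 we prove that the detour costs nothing: under (1.2), a lower semicontinuous $S_M$ satisfies a mean value theorem on all of $D$, and its least Lipschitz constant is $\lambda$. The necessary geometry is prepared in Sec. 2. In Sec. 4 we treat nonlinear perturbations and, for $I_0=\emptyset$, find the exact distance from $M$ to the matrices for which lower semicontinuity fails. Polyhedra other than boxes are not covered.

Both continuity properties are understood relative to the domain. Thus $S_M$ is Lipschitz with constant $L$ if the Hausdorff distance between $S_M(p)$ and $S_M(q)$ is at most $L\|p-q\|$ for all $p,q\in D$. It is lower semicontinuous (l.s.c.) if, whenever $q^k\to q$ in $D$ and $x\in S_M(q)$, there are $x^k\in S_M(q^k)$ with $x^k\to x$. A square matrix is an *l.s.c. matrix* if the solution map of its standard LCP is l.s.c. The symbols co and ri denote convex hull and relative interior.

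## 2. Lower Semicontinuity of $S_M$ Restricts the Signs of the Principal Minors

Put

$$\Gamma:=\{z=(x,w)\in C\times\mathbb R^n : w^T(y-x)\ge0\ \ \forall y\in C\},\qquad f(x,w):=w-Mx.$$

The solutions for $q$ correspond bijectively to the points $z\in\Gamma$ with $f(z)=q$. Hence $S_M$ is l.s.c. exactly when $f:\Gamma\to D$ is open.

The set $\Gamma$ is a product of broken lines $\Gamma_i$ in the planes of the pairs $z_i=(x_i,w_i)$. The *pieces* of $\Gamma_i$ are the horizontal piece $C_i\times\{0\}$, the ray $\{0\}\times[0,\infty)$ if $i\notin I_0$, and the ray $\{b_i\}\times(-\infty,0]$ if $i\in I_2$. A *cell* is a product of pieces. Its *index set* $\alpha$ consists of the coordinates in which the piece is horizontal, and its *sign* is that of $\det M_\alpha$. The cell is parallel to

$$V_\alpha:=\{(x,w) : w_i=0\ (i\in\alpha),\ x_i=0\ (i\notin\alpha)\}.$$

On $V_\alpha$ the map $f$ has the matrix $B_\alpha$ with columns $-Me_i$ for $i\in\alpha$ and $e_i$ for $i\notin\alpha$, where the $e_i$ are the unit vectors. Note that $\det B_\alpha=(-1)^{|\alpha|}\det M_\alpha$.

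Two cells are *adjacent in direction $i$* if they differ only in the $i$th piece and these two pieces meet. They then share a facet. Every facet of a cell arises in this way, and any two cells are joined by a chain of adjacent cells.

If $M$ is nondegenerate on $C$, a facet between cells of opposite signs is called a *fold*. By the formula for $\det B_\alpha$, the images of two adjacent cells lie on the same side of the hyperplane through the image of their common facet if that facet is a fold, and on opposite sides otherwise. A *chamber* is the union of a maximal family of cells joined by chains that cross no fold.

Folds correspond to the reflecting facets used by Stone, and the next lemma adapts ideas of [14, 15]. For the standard LCP, part (a) is [12, Theorem 2.1].

**Lemma 2.1.** *Let (1.2) hold and let $S_M$ be l.s.c. Then*

(a) *$M$ is nondegenerate on $C$;*

(b) *$f(\tau)\cap\operatorname{int}D=\emptyset$ for every fold $\tau$;*

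(c) *$f(A)=D$ for every chamber $A$.*

*Proof.* (a) By (1.2), $f$ is injective on some cell. If (a) fails, there are adjacent cells $\sigma,\sigma'$, with common facet $\tau$, such that $f$ is injective on $\sigma$ but not on $\sigma'$. Then $f(\sigma')$ lies in the hyperplane $H$ through $f(\tau)$. For $z\in\operatorname{ri}\tau$ we have $f(z)\in\operatorname{ri}f(\sigma')=f(\operatorname{ri}\sigma')$. Since $\operatorname{ri}\sigma'$ is open in $\Gamma$, a neighbourhood of $f(z)$ in $D$ lies in $H$. This is impossible, because $f(\sigma)$ has dimension $n$.

(b) A point $z\in\operatorname{ri}\tau$ has a neighbourhood in $\Gamma$ whose image lies in a closed half-space with $f(z)$ on its boundary. By openness, $f(z)\notin\operatorname{int}D$. Passing to limits gives the claim on all of $\tau$.

(c) Let $\Sigma$ be the union of the images of all faces of cells of dimension at most $n-2$. For a chamber $A$, let $A^\circ$ be the union of the relative interiors of its cells and of those of their facets which are not folds. Then $A^\circ$ is connected and dense in $A$, the set $f(A^\circ)$ is open, and $f(A)$ is closed.

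Suppose that chambers $A,A'$ share a fold. The set $\Omega=f(A'^\circ)\setminus\Sigma$ is open and connected, and by (b) it misses the images of all folds. Hence $\Omega\cap f(A)=\Omega\cap f(A^\circ)$ is both open and closed in $\Omega$. It is nonempty, since the images of the two cells at the shared fold have common interior points. Thus $\Omega\subseteq f(A)$, and taking closures gives $f(A')\subseteq f(A)$. By symmetry and by following chains of cells, all chambers have the same image. ∎

We next recall principal pivoting [5]. Let $M$ be nondegenerate on $C$ and let $\alpha$ be admissible. Put $(u_i,v_i)=(w_i,x_i)$ for $i\in\alpha$ and $(u_i,v_i)=(x_i,w_i)$ otherwise. The principal pivotal transform $P_\alpha M$ is defined by

$$f(z)=B_\alpha\big(v-(P_\alpha M)u\big).$$

With $\triangle$ denoting symmetric difference,

$$\det(P_\alpha M)_\gamma=\det M_{\alpha\triangle\gamma}/\det M_\alpha. \tag{2.1}$$

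Successive pivots compose by symmetric difference, and pivoting inside $\beta$ commutes with taking the principal submatrix on $\beta$. A pivot of $N=(n_{ij})$ on a single index $l$ replaces $n_{ij}$ by $n_{ij}-n_{il}n_{lj}/n_{ll}$ for $i,j\ne l$, and multiplies the other entries by nonzero numbers.

We call $(P_\alpha M)_\beta$, for $\beta\subseteq I\setminus I_0$, a *reduced matrix* of $M$. The following lemma is the counterpart for boxes of the known heredity of the Lipschitz property [11].

**Lemma 2.2.** *If (1.2) holds and $S_M$ is l.s.c., then every reduced matrix $N=(P_\alpha M)_\beta$ is an l.s.c. matrix.*

*Proof.* Consider the cone

$$\Gamma'=\{z : u_i=0\ (i\notin\beta),\ u_\beta\ge0,\ v_\beta\ge0,\ u_\beta^Tv_\beta=0\}.$$

Choose $\bar z$ with $\bar z_i=(0,0)$ for $i\in\beta$, $\bar z_i\in\operatorname{int}C_i\times\{0\}$ for $i\in\alpha\setminus\beta$, and $\bar z_i=(0,1)$ otherwise. Then $\Gamma'+\mathbb R\bar z=\Gamma'$, and $\Gamma'$ coincides with $\Gamma$ on an open neighbourhood $U$ of $\bar z$.

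Let $r^k\to r$ be vectors for which the LCP of $N$ has solutions $u^k$ and $u$, respectively. The $u^k$ are bounded, since $N$ is nondegenerate by (2.1). Extend all these vectors by zeros and put $v^k=(P_\alpha M)u^k+r^k$ and $v=(P_\alpha M)u+r$. This gives a bounded family of points $z^k,z\in\Gamma'$ with images $B_\alpha r^k$ and $B_\alpha r$.

For small $\varepsilon>0$ the points $\bar z+\varepsilon z^k$ and $\bar z+\varepsilon z$ lie in $\Gamma\cap U$. Lower semicontinuity yields $y^k\in\Gamma$ with $f(y^k)=f(\bar z+\varepsilon z^k)$ and $y^k\to\bar z+\varepsilon z$. For large $k$ the point $(y^k-\bar z)/\varepsilon$ lies in $\Gamma'$ and has image $B_\alpha r^k$. Its $u_\beta$-part therefore solves the LCP of $N$ for $r^k$, and these solutions converge to $u$. ∎

We say that a nondegenerate matrix $N$ *crosses at* $\{i,j\}$ if $n_{ii}<0$, $n_{jj}<0$ and $\det N_{\{i,j\}}>0$. It *has a crossing* if some principal pivotal transform of it crosses at some pair. By (2.1), this means that four cells with index sets $\alpha$, $\alpha\triangle\{i\}$, $\alpha\triangle\{i,j\}$, $\alpha\triangle\{j\}$ alternate in sign. The absence of crossings passes to reduced matrices.

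The digraph of $N$ has an arc $i\to j$ when $n_{ij}\neq0$. The matrix is *irreducible* if this digraph is strongly connected.

**Theorem 2.1.** (a) *If (1.2) holds and $S_M$ is l.s.c., then the sign of $\det M_\alpha$, for admissible $\alpha$, depends only on $\alpha\cap I_1$.*

(b) *An irreducible l.s.c. matrix has no crossing.*

*Proof.* (a) Suppose that a cell with index set $\alpha$ has a fold $\tau$ in a direction belonging to $I_2$. Define $a\in\mathbb R^{2n}$ by $a_i=(1,0)$ for $i\in\alpha\cap I_1$, $a_i=(0,1)$ for $i\in I_1\setminus\alpha$, and $a_i=(0,0)$ otherwise. Let $\widetilde\Gamma$ arise from $\Gamma$ by replacing $\Gamma_i$ with the line $\mathbb Ra_i$ for every $i\in I_1$.

The set $\gamma=\alpha\setminus I_2$ is admissible. Hence on $\widetilde\Gamma$ the equation $f(z)=q$ determines $x_\gamma$ as a linear function of $(x_{I_2},q)$. What remains is an affine variational inequality on the compact box $\prod_{i\in I_2}C_i$, which is solvable by Brouwer's theorem.

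Fix $z\in\tau$ and a bounded neighbourhood $U$ of $f(z)$ in $\mathbb R^n$. By the above, $U$ is the image of a bounded subset of $\widetilde\Gamma$. For large $t$, translation by $ta$ carries this subset into $\Gamma$. Thus $f(z+ta)\in\operatorname{int}D$. Since $z+ta\in\tau$, this contradicts Lemma 2.1(b).

(b) All principal pivotal transforms and principal submatrices below are l.s.c. matrices, by Lemma 2.2. We start with two sign conditions, in the spirit of [10, 11]. If an l.s.c. matrix $N$ has negative diagonal, the cell with empty index set is a chamber. By Lemma 2.1(c) the domain is the nonnegative orthant, and it contains the columns of $-N$. Therefore

$$n_{ii}<0\ \ \forall i\quad\Longrightarrow\quad N\le0\ \text{ entrywise}. \tag{2.2}$$

Applying (2.2) to $N_{\{i,j\}}$ and to its inverse gives

$$N\text{ crosses at }\{i,j\}\quad\Longrightarrow\quad n_{ij}=n_{ji}=0. \tag{2.3}$$

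Suppose that (b) fails. Pivots preserve block triangular form, so all principal pivotal transforms of the given matrix are irreducible. Choose a transform $N$, a pair at which it crosses, and a directed path from one index of the pair to the other, so that the path is as short as possible. By (2.3), after renumbering, the pair is $\{1,2\}$ and the path is $1\to3\to\cdots\to2$. By minimality no arc jumps forward over a vertex of the path.

For $\gamma\subseteq\{1,2\}$ the matrix $P_\gamma N$ also crosses at $\{1,2\}$. Its $(3,3)$ entry is

$$s_\gamma=\frac{\det N_{\gamma\cup\{3\}}}{\det N_\gamma}=n_{33}-\sum_{i\in\gamma}\frac{n_{3i}n_{i3}}{n_{ii}}\ne0.$$

For $i\in\{1,2\}$, (2.1) shows that $P_\gamma N$ crosses at $\{i,3\}$ exactly when $s_\gamma<0$ and $s_{\gamma\triangle\{i\}}<0$. Since $s_\emptyset+s_{\{1,2\}}=s_{\{1\}}+s_{\{2\}}$, one of the following cases occurs.

*Case 1: $s_\gamma$ and $s_{\gamma\cup\{1\}}$ are negative for some $\gamma\subseteq\{2\}$.* Then $P_\gamma N$ crosses at $\{1,3\}$. As $n_{12}=0$, its $(1,3)$ entry is $n_{13}\ne0$, contrary to (2.3).

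*Case 2: $s_\gamma$ and $s_{\gamma\cup\{2\}}$ are negative for some $\gamma\subseteq\{1\}$.* Then $P_\gamma N$ crosses at $\{2,3\}$. Since $n_{1k}=0$ for every $k$ after $3$ on the path, the shorter path $3\to\cdots\to2$ is present in $P_\gamma N$. This contradicts minimality.

*Case 3: all $s_\gamma$ are positive.* Then $P_{\{3\}}N$ crosses at $\{1,2\}$. If $k$ is the successor of $3$ on the path, the new $(1,k)$ entry is $-n_{13}n_{3k}/n_{33}\ne0$. The later arcs are unchanged, because $n_{3l}=0$ for every $l$ after $k$. Again there is a shorter path.

*Case 4: exactly one $s_\gamma$ is negative.* Put $N'=(P_\gamma N)_{\{1,2,3\}}$ and $Q=(P_{\{3\}}N')_{\{1,2\}}$. By (2.2) and (2.3), $N'\le0$ and $n'_{12}=n'_{21}=0$. So the off-diagonal entries $-n'_{i3}n'_{3j}/n'_{33}$ of $Q$ are nonnegative. By (2.1), $Q$ has positive diagonal and negative determinant. Hence $Q^{-1}$ has negative diagonal and nonnegative off-diagonal entries. By (2.2) it is diagonal, which contradicts $\det Q<0$. ∎

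## 3. The Mean Value Theorem and the Exact Lipschitz Constant

We can now state the main result.

**Theorem 3.1.** *Let $M\in\mathbb R^{n\times n}$ satisfy (1.2), which is no restriction if $I_0=\emptyset$. The following are equivalent.*

(i) *$S_M$ is l.s.c.*

(ii) *$S_M$ is Lipschitz on $D$.*

(iii) *$M$ is nondegenerate on $C$, and there are maps $g_1,\dots,g_k:D\to C$ such that $S_M(q)=\{g_1(q),\dots,g_k(q)\}$ for $q\in D$ and, for each $j$,*

$$g_j(p)-g_j(q)\in\operatorname{co}\{T_\alpha(q-p) : \alpha\text{ admissible}\}\qquad\forall p,q\in D. \tag{3.1}$$

*When they hold, the least Lipschitz constant of $S_M$ on $D$ equals $\lambda$, for every choice of the two norms.*

The implication (i) $\Rightarrow$ (iii) rests on three lemmas, for which we need one more notion. Let $M$ be nondegenerate on $C$, and let $L_\alpha$ be the inverse of $f|_{V_\alpha}$. The $x$-part of $L_\alpha h$ is $-T_\alpha h$. Call $\delta\in\mathbb R^{2n}$ *averaged* if

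$$\delta\in\operatorname{co}\{L_\alpha f(\delta) : \alpha\text{ admissible}\}.$$

The averaged vectors with a given image under $f$ form a convex set, and the only one with image $0$ is $0$.

We shall use the following *reduction rule*. Let $N=(P_\alpha M)_\beta$ be a reduced matrix, and let $\delta$ have coordinates $(u,v)$ with $u_i=0$ for $i\notin\beta$. If $(u_\beta,v_\beta)$ is averaged for the LCP of $N$, or if $\beta=\emptyset$, then $\delta$ is averaged.

For $\beta=\emptyset$ this holds because $\delta\in V_\alpha$. Otherwise put $r=v-(P_\alpha M)u$. To each pair $(u',v')$ with $v'-Nu'=r_\beta$ assign $(\tilde u,(P_\alpha M)\tilde u+r)$, where $\tilde u$ is $u'$ extended by zeros. This affine map sends $(u_\beta,v_\beta)$ to $\delta$. For $\gamma\subseteq\beta$ it sends the vector $L_\gamma r_\beta$, formed for $N$, to $L_{\alpha\triangle\gamma}f(\delta)$. The rule follows.

**Lemma 3.1.** *Let $N$ be an l.s.c. matrix without crossings. If $z,z'$ lie in cells of equal sign of its LCP, then $z-z'$ is averaged.*

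*Proof.* We use induction on the order $m\ge1$ of $N$. Call a pair of points *linked* if they lie in cells of equal sign that have the same piece in some coordinate $i$. For such a pair, pivot on the index set of the first cell and delete the $i$th row and column. By (2.1) the reduced points lie in cells of equal sign. Lemma 2.2, the induction hypothesis and the reduction rule show that the difference of a linked pair is averaged. For $m=1$ only the rule with $\beta=\emptyset$ is needed.

It remains to treat cells $\sigma,\sigma'$ of equal sign with complementary index sets. For $(z,z')\in\sigma\times\sigma'$ put

$$Z=\{i : z_i=(0,0)\},\qquad Z'=\{i : z'_i=(0,0)\}.$$

Suppose that the pair is not linked. We make three observations.

- Neither point is $0$, since $0$ belongs to every cell.
- For $i\in Z$, the facet of $\sigma$ in direction $i$ is a fold. Otherwise the cell beyond it would link $z$ with $z'$. The same holds for $Z'$ and $\sigma'$.
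- There are no $i\in Z$ and $j\in Z'$ with $i\ne j$. Otherwise the two cells beyond the corresponding folds would have equal sign and the same $i$th piece.

If $Z=Z'=\{i\}$, then $m=1$ would give $z=0$, and $m=2$ would give a crossing. So an unlinked pair is of one of two types:

(U1) one of $Z,Z'$ is empty, and the other has at most $m-1$ elements;

(U2) $Z=Z'=\{i\}$ for some $i$, and $m\ge3$.

In both cases $|Z|+|Z'|\le m-1$.

For $h\in\mathbb R^m$ consider

$$R_h=\{(z,z')\in\sigma\times\sigma' : f(z)-f(z')=h\}.$$

This polyhedron is given by $m$ linear equations in $2m$ nonnegative variables, of which $|Z|+|Z'|$ vanish at $(z,z')$. At a vertex at least $m$ variables vanish. Hence every vertex is a linked pair. By convexity, the lemma follows once we know that $R_h$ is bounded, that is, $R_0=\{0\}$.

Suppose instead that $(z,z')$ generates an extreme ray of $R_0$. The columns belonging to its positive variables have a one-dimensional space of linear dependences, so $|Z|+|Z'|\ge m-1$. If the pair were linked, $z-z'$ would be averaged with image $0$, and then $z=z'\in\sigma\cap\sigma'=\{0\}$. So it is not linked.

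Assume (U1). If $m=1$, the images of $\sigma$ and $\sigma'$ are opposite half-lines, which is incompatible with $f(z)=f(z')\ne0$. If $m\ge2$, one point lies on a fold and the other in the relative interior of its cell. This contradicts Lemma 2.1(b).

Assume (U2). Then $m=3$, and $z,z'$ lie in the relative interiors of two-dimensional folds $\tau,\tau'$. If $f(\tau)$ and $f(\tau')$ spanned different planes, $f(\tau)$ would contain points arbitrarily near $f(z')$ on both sides of the plane of $f(\tau')$. It would then meet $\operatorname{int}f(\sigma')$, contrary to Lemma 2.1(b). So the planes coincide. But then the four columns belonging to the positive variables have rank two, and their space of dependences is two-dimensional. This contradicts extremality. ∎

**Lemma 3.2.** *Let $N$ be an l.s.c. matrix. If $z,z'$ lie in a common chamber of its LCP, then $z-z'$ is averaged.*

*Proof.* For irreducible $N$, including order one, apply Theorem 2.1(b) and Lemma 3.1. Otherwise, after renumbering,

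$$N=\begin{pmatrix}N'&0\\K&N''\end{pmatrix},$$

and we use induction on the order. Both diagonal blocks are l.s.c. matrices. The principal minors of $N$ are products of those of the blocks, so a chain of cells crossing no fold projects to such a chain for each block. Hence the two parts $\delta',\delta''$ of $\delta=z-z'$ are averaged for $N'$ and $N''$.

Write $f(\delta)=(h',h'')$, and let $x(\cdot)$ denote the $x$-part of a vector. With $L'_\gamma$ and $L''_\eta$ formed for the two blocks, there are convex weights $\mu_\gamma$ and $\nu_\eta$ such that

$$\delta'=\sum_\gamma\mu_\gamma L'_\gamma h',\qquad \delta''=\sum_\eta\nu_\eta L''_\eta\big(h''+Kx(\delta')\big).$$

On the other hand,

$$L_{\gamma\cup\eta}f(\delta)=\Big(L'_\gamma h',\ L''_\eta\big(h''+Kx(L'_\gamma h')\big)\Big).$$

Therefore $\delta=\sum_{\gamma,\eta}\mu_\gamma\nu_\eta L_{\gamma\cup\eta}f(\delta)$. ∎

**Lemma 3.3.** *Let (1.2) hold and let $S_M$ be l.s.c. Put $J=I_1\cup I_2$ and $N=(P_{I_0}M)_J$. Suppose that $z,z'\in\Gamma$ lie in a common chamber, or that $N$ has no crossing and they lie in cells of equal sign. Then $z-z'$ is averaged.*

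*Proof.* The case $J=\emptyset$ is trivial. For $j\in I_2$ write $z_j-z'_j=(a,c)$. The definition of $\Gamma_j$ gives $ac\le0$. Replace $z_j$ by $(a^+,c^+)$ and $z'_j$ by $(a^-,c^-)$, where $a^\pm=\max\{\pm a,0\}$. Both new pairs are nonnegative and complementary, and their difference is unchanged.

After these replacements the $J$-parts of the two points lie in cells of the LCP of $N$. Within $J$, the index sets of these cells can be chosen to differ from the original ones only in $I_2$. For $\gamma\subseteq J$ we have $\det N_\gamma=\det M_{I_0\cup\gamma}/\det M_{I_0}$, and by Theorem 2.1(a) changes in $I_2$ do not affect its sign.

So the new points lie in a common chamber of the LCP of $N$ in the first case, and in cells of equal sign in the second. By Lemma 2.2, $N$ is an l.s.c. matrix. Now apply Lemma 3.2 or Lemma 3.1, followed by the reduction rule. ∎

*Proof of Theorem 3.1.* Condition (iii) gives (ii) with constant $\lambda$, and (ii) implies (i).

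Assume (i). By Lemma 2.1, $M$ is nondegenerate on $C$ and $f$ maps every chamber $A_j$ onto $D$. By Lemma 3.3, the difference of any two points of $A_j$ is averaged. In particular, $f$ is injective on $A_j$. Let $g_j(q)$ be the $x$-part of the unique preimage of $q$ in $A_j$. Taking $x$-parts of averaged differences gives (3.1). As the chambers cover $\Gamma$, (iii) follows.

Finally, fix an admissible $\alpha$ and $h\in\mathbb R^n$. Take $z=(x,w)$ in the relative interior of a cell with index set $\alpha$, and put $q=f(z)$. For small $t>0$ we have $x-tT_\alpha h\in S_M(q+th)$. Since $S_M(q)$ is finite, the distance from this point to $S_M(q)$ is $t\|T_\alpha h\|$ when $t$ is small. Hence no Lipschitz constant is less than $\|T_\alpha\|$. ∎

The mean value theorem also carries the error bound of Chen and Xiang [3] from P-matrices to all l.s.c. problems satisfying (1.2). Let $\Pi_C$ be the Euclidean projection onto $C$, and let $\Delta_\alpha$ be the diagonal matrix with ones on $\alpha$ and zeros elsewhere.

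**Corollary 3.1.** *Let (1.2) hold, let $S_M$ be l.s.c., and use the same norm for $x$ and $q$. Then for all $q\in D$ and $x\in\mathbb R^n$,*

$$\operatorname{dist}(x,S_M(q))\le\max_{\alpha\text{ admissible}}\big\|(\mathrm{Id}-\Delta_\alpha+\Delta_\alpha M)^{-1}\big\|\ \big\|x-\Pi_C(x-Mx-q)\big\|,$$

*and no smaller constant is valid for all such $q$ and $x$.*

*Proof.* Put $r=x-\Pi_C(x-Mx-q)$ and $p=q+(M-\mathrm{Id})r$. Then $x-r\in S_M(p)$, say $x-r=g_j(p)$. By (3.1), $x-g_j(q)$ is a convex combination of the vectors

$$r+T_\alpha(\mathrm{Id}-M)r=(\mathrm{Id}-\Delta_\alpha+\Delta_\alpha M)^{-1}r.$$

This proves the bound. Next let $(\bar x,M\bar x+q)$ lie in the relative interior of a cell with index set $\alpha$. For $x$ near $\bar x$ we have $r=(\mathrm{Id}-\Delta_\alpha+\Delta_\alpha M)(x-\bar x)$ and $\operatorname{dist}(x,S_M(q))=\|x-\bar x\|$. This proves optimality. ∎

**Example 3.1.** Take $C=\mathbb R^3_+$, the $\ell^1$-norm, $t\ge1$ and

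$$M=\begin{pmatrix}-1&t&1\\0&1&0\\0&2t&1\end{pmatrix}.$$

Every solution has $x_2=(-q_2)^+$ and $x_3=(-q_3-2tx_2)^+$. With $\rho(q)=q_1+tx_2+x_3$, we get $D=\{q:\rho(q)\ge0\}$ and $x_1\in\{0,\rho(q)\}$. So $S_M$ is l.s.c., and its least Lipschitz constant is $\lambda=\|M^{-1}\|=3t+1$.

The points $(-2t,0,-2t)$ and $(-2t,-2,-2t)$ of $D$ are at distance $2$. A path joining them in $D$ contains a point $q$ with $q_2=-1$, and there $\rho(q)\ge0$ forces $|q_1+2t|+|q_3+2t|\ge t$. The path therefore has length at least $2t$. Consequently the constant produced by the proof in [12] is at least $t(3t+1)$.

## 4. Persistence of Lipschitz Continuity Under Perturbations

For $G:C\to\mathbb R^n$, let $S_{M+G}(q)$ be the solution set of (1.1) with $Mx$ replaced by $Mx+G(x)$. The next result is modelled on Robinson's perturbation theorem [13] and on the radius theorem of Dontchev, Lewis and Rockafellar [6]. Those theorems concern problems solvable for all nearby parameters. Here the domain may have a boundary, which moves with $G$.

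**Theorem 4.1.** *Let (1.2) hold and let $S_M$ be l.s.c.*

(a) *Suppose that every $S_M(q)$ has at most two points. If $G$ is Lipschitz with constant $\kappa<1/\lambda$, then $S_{M+G}$ is Lipschitz on its domain with constant $\lambda/(1-\kappa\lambda)$.*

(b) *If $I_0=\emptyset$, there is a rank-one matrix $E$ with $\|E\|=1/\lambda$ such that $S_{M+E}$ is not l.s.c. Moreover, in the situation of (a), the stated constant is attained by a linear $G$.*

(c) *If $I_0=\emptyset$ and some $S_M(q)$ has more than two points, there are arbitrarily small matrices $E$ such that $S_{M+E}$ is not l.s.c.*

*Proof.* (a) Take $q\in\operatorname{int}D$ outside the images of all facets. By Lemma 2.1(c), different chambers supply different solutions for $q$. So there are at most two chambers.

Put $f_t(z)=f(z)-tG(x)$ for $0\le t\le1$. The points of $S_{M+G}(q)$ are the $x$-parts of the solutions of $f_1(z)=q$ in $\Gamma$. For $z,z'$ in a common chamber, Lemma 3.3 gives $\|x-x'\|\le\lambda\|f(z)-f(z')\|$, and hence

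$$(1-\kappa\lambda)\|x-x'\|\le\lambda\|f_t(z)-f_t(z')\|. \tag{4.1}$$

It therefore suffices to show that all chambers have the same image under $f_1$. We may assume that there are two chambers, $A$ and $A'$.

Identify $\Gamma$ with $\mathbb R^n$ by the homeomorphism $(x,w)\mapsto x-w$. By (4.1) and the identity $w=f_t(z)+Mx+tG(x)$, each $f_t$ is injective on each chamber, and preimages of bounded sets are bounded uniformly in $t$. Thus the Brouwer degree of $f_t$ depends neither on the target point nor on $t$. Since there is a fold, Lemma 2.1(b) shows that $f_0$ is not onto. So this degree is $0$.

Suppose that $q\in f_1(A)\setminus f_1(A')$. Then $q$ has exactly one preimage, and it lies in the open set $\Gamma\setminus A'$, on which $f_1$ is injective. A continuous injection of an open subset of $\mathbb R^n$ into $\mathbb R^n$ has local degree $\pm1$ at every point [9]. Hence $f_1$ has degree $\pm1$, a contradiction. By symmetry, $f_1(A)=f_1(A')$.

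(b) Choose $\alpha$ and $h$ with $\|h\|=1$ such that $d=T_\alpha h$ has norm $\lambda$. Choose $\varphi$ of dual norm one with $\varphi^Td=\lambda$. The matrix $E_\kappa=-\kappa h\varphi^T$ has norm $\kappa$, and

$$(M+E_\kappa)_\alpha d_\alpha=(1-\kappa\lambda)h_\alpha.$$

For $\kappa=1/\lambda$ this principal submatrix is singular, so $S_{M+E_\kappa}$ is not l.s.c. by Lemma 2.1(a). For $\kappa<1/\lambda$, in the situation of (a), the same identity and Theorem 3.1 show that the least Lipschitz constant of $S_{M+E_\kappa}$ is at least $\lambda/(1-\kappa\lambda)$.

(c) If $M$ had no crossing, Lemma 3.3 would allow at most one solution for each of the two signs. So some $P_\alpha M$ crosses at a pair $\{i,j\}$. Replace its $(i,j)$ entry, which is zero by (2.3), by a small $\varepsilon\ne0$, and pivot back on $\alpha$. The resulting matrices $M(\varepsilon)$ tend to $M$ as $\varepsilon\to0$. The matrix $P_\alpha M(\varepsilon)$ still crosses at $\{i,j\}$ but violates (2.3). By Lemma 2.2, $S_{M(\varepsilon)}$ is not l.s.c. ∎

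In particular, let $M$ be an l.s.c. matrix. Its distance to the set of matrices that are not l.s.c. is exactly the reciprocal of the least Lipschitz constant of $S_M$ if its LCP never has more than two solutions, and is zero otherwise.

## References

1. J. Camacho, Bridging local and semilocal stability: A topological approach, arXiv:2603.10542 (2026).
2. J. Camacho, M. J. Cánovas, H. Gfrerer, and J. Parra, Hoffman constant of the argmin mapping in linear optimization, arXiv:2307.01034 (2023).
3. X. Chen and S. Xiang, Computation of error bounds for P-matrix linear complementarity problems, *Math. Program.* **106** (2006) 513–525.
4. X. Chen and S. Xiang, Perturbation bounds of P-matrix linear complementarity problems, *SIAM J. Optim.* **18** (2007) 1250–1265.
5. R. W. Cottle, J.-S. Pang, and R. E. Stone, *The Linear Complementarity Problem*, Academic Press, Boston, 1992.
6. A. L. Dontchev, A. S. Lewis, and R. T. Rockafellar, The radius of metric regularity, *Trans. Amer. Math. Soc.* **355** (2003) 493–517.
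7. A. L. Dontchev and R. T. Rockafellar, Characterizations of strong regularity for variational inequalities over polyhedral convex sets, *SIAM J. Optim.* **6** (1996) 1087–1105.
8. M. S. Gowda and R. Sznajder, On the Lipschitzian properties of polyhedral multifunctions, *Math. Program.* **74** (1996) 267–278.
9. N. G. Lloyd, *Degree Theory*, Cambridge University Press, Cambridge, 1978.
10. G. S. R. Murthy, T. Parthasarathy, and M. Sabatini, Lipschitzian Q-matrices are P-matrices, *Math. Program.* **74** (1996) 55–58.
11. G. S. R. Murthy, T. Parthasarathy, and B. Sriparna, Constructive characterization of Lipschitzian $Q_0$-matrices, *Linear Algebra Appl.* **252** (1997) 323–337.
12. H. T. Phung, On continuity properties of the solution map in linear complementarity problems, *Vietnam J. Math.* **30** (2002) 251–258.
13. S. M. Robinson, Strongly regular generalized equations, *Math. Oper. Res.* **5** (1980) 43–62.
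14. R. E. Stone, Linear complementarity problems with an invariant number of solutions, *Math. Program.* **34** (1986) 265–291.
15. R. E. Stone, Lipschitzian matrices are nondegenerate INS-matrices, in: *Complementarity and Variational Problems: State of the Art*, M. C. Ferris and J.-S. Pang (Eds.), SIAM, Philadelphia, 1997.
16. W. Yao and X. Yang, Relative Lipschitz-like property of parametric systems via projectional coderivatives, arXiv:2210.11335 (2022).
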